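# Recursive Reasoning in Any Geometry: Relative Smoothness Suffices for Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent minimizes a convex function at rate $O(1/T)$ whenever the Hessian of the function is dominated by the Hessian of the kernel that defines the update. For games, such a pointwise condition was known to suffice only when the game field is a gradient or the game is bilinear. Other cases have required a fixed norm or an inequality over all triples of strategies. We prove that the pointwise condition is enough for every monotone game and every twice differentiable convex kernel. Level $k$ reasoning then converges geometrically, and a method using one gradient per round attains the optimal rate $O(L/T)$. Under relative strong monotonicity it attains the optimal linear rate. All constants are absolute. The method looks twice as far ahead as it moves. Without this modification the result is false: for every step size, mirror prox and optimistic mirror descent can cycle, with averages that converge to a wrong point. We also obtain bounded individual regret in general-sum games, and rates with logarithmic dependence on the dimension for mutual information games and nonlinear box–simplex games.

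## 1 Introduction

Simultaneous gradient steps can spiral away from the equilibrium of a game. A standard remedy is to let each player respond to a prediction of the next strategy profile. Liu and Pavel [1] build this prediction recursively: a level $k$ player responds to players of level $k-1$. They prove that the recursion converges when the gradients are Lipschitz in the Euclidean norm, and they give global guarantees for its limit in bilinear and quadratic two-player games. They also relate it to Clairvoyant Multiplicative Weights [9], its entropic counterpart, and leave games with more players open.

This raises the question of what recursive reasoning needs from the game and from the geometry of the update. For a single convex objective $f$, the answer is relative smoothness, $\nabla^2f\preceq L\nabla^2h$ [3, 4]. This condition involves no fixed norm, allows unbounded gradients, and is checked one point at a time. Its analogue for a game with gradient field $F$ is
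$$\big\|\nabla^2h(z)^{-1/2}\,\nabla F(z)\,\nabla^2h(z)^{-1/2}\big\|\le L\qquad\text{for all }z .$$

The difficulty is that $\nabla^2h$ may change arbitrarily within one step, so the bound does not give a contraction in any fixed norm. In minimization, function values integrate the bound along the step. A general game has no function that plays this role.

We show that the pointwise bound nevertheless suffices. Our contributions are the following.

(i) For monotone fields, the pointwise bound is equivalent, up to absolute constants, to a global three-point inequality (Theorem 4.1). It follows that level $k$ reasoning converges geometrically in every Bregman geometry (Theorem 4.2).

(ii) Our main result is a method with one gradient per round that has rate $O(L/T)$ in every relatively smooth monotone game, and a linear rate under relative strong monotonicity (Theorem 5.1). For differentiable problems, its hypothesis contains the settings of mirror prox, relative smoothness, area convexity and relative Lipschitzness, and is strictly weaker than each.

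(iii) Without monotonicity, and with any number of players, logarithmic reasoning depth gives every player bounded regret (Theorem 5.2).

(iv) No constant step size makes mirror prox or optimistic mirror descent converge on this class (Theorem 5.3).

## 2 Related Works

One line of work studies iterated predictions. Nemirovski [2] observed that the fixed-point iteration for a proximal step contracts when the field is Lipschitz and the kernel is strongly convex in the same norm. Two iterations give mirror prox. Deeper iteration appears in $k$-step extragradient [11], in level $k$ gradient play [1], and in clairvoyant learning [9, 10]. All of these analyses use a fixed norm.

A second line obtains global rates from a pointwise Hessian comparison. Bauschke, Bolte and Teboulle [3] and Lu, Freund and Nesterov [4] treat gradient fields, whose Jacobian is symmetric. Dragomir et al. [18] show that their $O(1/T)$ rate is optimal among Bregman methods. Sherman [5] treats bilinear games, whose Jacobian is constant and skew-symmetric, through a second-order criterion for area convexity. These are the closest predecessors of Theorem 5.1.

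A third line allows general monotone fields but assumes a global inequality. Examples are relative Lipschitzness [6, 7, 16], its relaxation by Jambulapati and Tian [8], and conditions based on local norms [15]. Vyas and Bullins [17] extend mirror prox to divergences generated by operators. We derive the global inequality we need from the Jacobian.

Our algorithm uses familiar parts. It is an optimistic method [12] written in dual variables [22]. Extrapolating farther than the update is an idea found in [5, 8, 13, 14], and we treat strong monotonicity by splitting off a multiple of $\nabla h$, in the spirit of [6]. The new ingredients are Theorem 4.1 and the observation that a longer look-ahead pays for its extra term.

## 3 Preliminaries

### 3.1 Notation

Let $Z\subseteq\mathbb R^d$ be convex with nonempty interior. For sets such as the simplex we work in the affine hull. Let $h:Z\to\mathbb R$ be convex, and let $\Omega$ be a convex set with $\operatorname{int}Z\subseteq\Omega\subseteq Z$. We assume throughout that:

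- $h$ is the restriction of a $C^2$ function near each point of $\Omega$;
- for each $p$, the maximum $h^*(p)=\max_{u\in Z}\{\langle p,u\rangle-h(u)\}$ is attained at a point $M(p)\in\Omega$.

Evaluating $M$ is a *mirror step*. Euclidean projection has $\Omega=Z$, and entropy has $\Omega=\operatorname{int}Z$. For $z,w\in\Omega$ and $u\in Z$, define
$$\|a\|_z^2=\langle a,\nabla^2h(z)a\rangle,\qquad D(u,z)=h(u)-h(z)-\langle\nabla h(z),u-z\rangle,$$
$$S(w,z)=D(w,z)+D(z,w).$$

### 3.2 Problem Definition

In a game with $N$ players and losses $f_1,\dots,f_N$, the game field is $F=(\nabla_1f_1,\dots,\nabla_Nf_N)$. More generally, $F$ may be any $C^1$ field on $\Omega$. A *solution* is a point $z^*\in\Omega$ with $\langle F(z^*),u-z^*\rangle\ge0$ for all $u\in Z$.

We call $F$ *$\mu$-monotone* if
$$\langle F(w)-F(z),w-z\rangle\ge\mu S(w,z)\qquad\text{for all }w,z\in\Omega,$$
and *monotone* if this holds with $\mu=0$. The field $(\nabla_xf,-\nabla_yf)$ of a convex–concave function is monotone.

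**Assumption 3.1 (relative smoothness).** There is $L>0$ such that
$$|\langle b,\nabla F(z)a\rangle|\le L\|a\|_z\|b\|_z\qquad\text{for all }z\in\Omega\text{ and }a,b\in\mathbb R^d .$$

Every such field is $(-L)$-monotone. We do not assume that $h$ is strongly convex, separable or self-concordant, or that $D(w,z)$ and $D(z,w)$ are comparable.

## 4 Level $k$ Mirror Play

All our positive results rest on the following passage from local to global information. Proofs are in the Appendix.

**Theorem 4.1.** *Let $F$ be monotone and satisfy Assumption 3.1. Then for all $z,w,u\in\Omega$,*
$$\langle F(w)-F(z),\,w-u\rangle\le18L\,\big(S(w,z)+D(u,w)\big).\tag{1}$$

Suppose now that $F$ is $\mu$-monotone, where $\mu$ may be negative. Then $G=F-\mu\nabla h$ is monotone. From a current state $z\in\Omega$, with look-ahead rate $\alpha$, define
$$w^{(0)}=z,\qquad w^{(n)}=M\big((1-\alpha\mu)\nabla h(z)-\alpha G(w^{(n-1)})\big).\tag{Reasoning}$$
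For $\mu=0$, each level takes a mirror step from $z$ against the previous level, and a fixed point is a Bregman proximal step.

Unlike in [1], a player here also predicts its own next strategy. For $\mu=0$ and the Euclidean kernel, the two recursions agree whenever a player's gradient does not depend on its own strategy, as in bilinear games.

Write $\Delta(z)=\langle F(z),z-w^{(1)}\rangle\ge0$. This number is computable and is at most the gap $\sup_{u\in Z}\langle F(z),z-u\rangle$.

**Theorem 4.2.** *Let $F$ be $\mu$-monotone and satisfy Assumption 3.1, and let $0<\alpha\le1/(72(L+|\mu|))$. Then for all $k\ge1$,*
$$S(w^{(k)},w^{(k-1)})\le3^{1-k}\alpha\,\Delta(z).$$
*If the recursion has a fixed point $w^{(\infty)}$, then $S(w^{(k)},w^{(\infty)})=O(3^{-k})$.*

With $\mu=-L$, this applies to every relatively smooth game.

In a monotone game, deep reasoning is needed only in the first round. Afterwards one level per round suffices, started from the previous play.

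**Algorithm 1 (Level $k$ Mirror Play).** Given $z_0\in\Omega$, a depth $k\ge1$, a learning rate $\eta$ and $\mu\ge0$, set
$$\beta=1-\eta\mu,\qquad\alpha=(1+\beta)\eta,\qquad p_1=\nabla h(z_0).$$
Let $w_1=w^{(k)}$ be obtained from $z_0$ by (Reasoning). For $t=1,2,\dots$:
$$\text{Update: }\ p_{t+1}=\beta p_t-\eta G(w_t),\qquad\text{Reasoning: }\ w_{t+1}=M\big(\beta^2p_{t+1}-\alpha G(w_t)\big).$$

For $\mu=0$ this is
$$p_{t+1}=p_t-\eta F(w_t),\qquad w_{t+1}=M\big(p_{t+1}-2\eta F(w_t)\big).\tag{2}$$

### 4.1 Earlier Conditions as Special Cases

| Condition | Fields covered | Checked on |
|---|---|---|
| Lipschitz field, strongly convex kernel [2] | monotone | pairs, in a fixed norm |
| Relative smoothness [3, 4] | convex gradients | single points |
| Second-order area convexity [5] | bilinear games | single points |
| Relative Lipschitzness [6, 7] | monotone | triples |
| Relaxed relative Lipschitzness [8] | monotone | triples |
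| **Assumption 3.1** | **monotone** | **single points** |

*Table 1: Conditions that give an $O(1/T)$ rate.*

The first three conditions imply Assumption 3.1 directly. Relaxed relative Lipschitzness requires
$$\langle F(w)-F(z),w-u\rangle\le K\big(D(w,z)+D(u,w)+D(u,z)\big),\tag{3}$$
and relative Lipschitzness omits the last term. At an interior point $w$, put $z=w-ta$ and $u=w-tb$, let $t\to0$, and rescale $a$ and $b$. This shows that (3) implies Assumption 3.1 with $L=3K$. The same argument gives the converse of Theorem 4.1, up to a constant.

Assumption 3.1 does not imply (3). On $(0,1]\times\mathbb R$, take
$$h(x,y)=-\log x+\tfrac12y^2,\qquad F(x,y)=(-1/x,\ y+\log x).$$
The normalized Jacobian is $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, so $L=2$ and $\mu=\frac12$ are admissible. At $z=(1,0)$, $w=(e^{-R},0)$ and $u=(e^{-R},\sqrt R)$, the left side of (3) is $R^{3/2}$ and the right side is at most $3KR$. No finite $K$ works.

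**Remark 4.1.** One special case has a shorter argument, based on mixed profiles of the kind evaluated in [1]. Suppose that $f(x,y)$ is convex–concave on a product domain, $h=h_1(x)+h_2(y)$, and Assumption 3.1 holds. Then $F$ is $3L$-relatively Lipschitz (Appendix A.6), so mirror prox also applies. The example above and Theorem 5.3 show that this conclusion fails for general monotone games.

## 5 Convergence Property

**Theorem 5.1.** *Let $F$ satisfy Assumption 3.1 and be $\mu$-monotone with $\mu\ge0$. Run Algorithm 1 with $\eta=1/(144(L+\mu))$.*

*(a) If $\mu=0$, then for all $T\ge1$ and $u\in Z$,*
$$\sum_{t=1}^T\langle F(w_t),w_t-u\rangle\le144L\,D(u,z_0)+3^{1-k}\Delta(z_0).$$

*(b) If $\mu>0$ and $z^*$ is a solution, then for all $T\ge1$,*
$$D\big(z^*,M(p_{T+1})\big)+\eta\mu D(w_T,z^*)\le(1-\eta\mu)^{T-1}\big(D(z^*,z_0)+3^{1-k}\eta\Delta(z_0)\big).$$

Let $\bar w$ be the average of $w_1,\dots,w_T$. By monotonicity, the bound in (a) divided by $T$ controls $\langle F(u),\bar w-u\rangle$ for $u\in\Omega$. In a convex–concave game it also controls $f(\bar x,y)-f(x,\bar y)$ for $u=(x,y)$. Hence, if $D(\cdot,z_0)\le\Theta$ on $Z$, a gap $\varepsilon\le L\Theta$ is reached with
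$$O\!\left(\frac{L\Theta}{\varepsilon}+\log\Big(2+\frac{\Delta(z_0)}{L\Theta}\Big)\right)$$
gradient evaluations and mirror steps.

**Remark 5.1.** The class contains the Euclidean smooth convex–concave problems. For these, deterministic first-order methods need $\Omega(L\Theta/\varepsilon)$ gradients [19], and $\Omega((L/\mu)\log(1/\varepsilon))$ in the strongly convex–concave case [20]. Both rates are therefore optimal among bounds that hold for all kernels.

We next drop monotonicity. Suppose that $Z$ and $\Omega$ are products over the players and that $h=\sum_ih_i(z_i)$, with divergences $D_i$.

**Theorem 5.2.** *Let $F$ satisfy Assumption 3.1. Put $\mu=-L$, $\alpha=1/(144L)$ and $\eta=1/(145L)$, and fix $z_1\in\Omega$. In round $t$, play the level $k$ profile $w_t$ obtained from $z_t$ by (Reasoning), and set $z_{t+1}=M(\nabla h(z_t)-\eta F(w_t))$. Then for every player $i$ and every strategy $u_i$,*
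$$\sum_{t=1}^T\langle F_i(w_t),w_{t,i}-u_i\rangle\le145L\,D_i(u_i,z_{1,i})+3^{-k}\sum_{t=1}^T\Delta(z_t).$$

If each loss is convex in its owner's strategy, the left side bounds that player's regret on the played profiles. When $\Delta$ is bounded, depth $k=O(\log T)$ therefore yields an $O(1/T)$-coarse correlated equilibrium. This extends the clairvoyant guarantee of [9, 10] to relatively smooth games.

Finally, we show that the standard methods do not satisfy Theorem 5.1. Mirror prox is the iteration
$$w_t=M(\nabla h(z_t)-\eta F(z_t)),\qquad z_{t+1}=M(\nabla h(z_t)-\eta F(w_t)).$$
On $\mathbb R^d$, optimistic mirror descent is (2) with $2\eta$ replaced by $\eta$.

**Theorem 5.3.** *For every $\eta>0$ there are a smooth, strongly convex kernel $h$ on $\mathbb R^2$ and a smooth field $F$ such that:*

1. *Assumption 3.1 holds with $L=2$, and $F$ is $\mu$-monotone for some $\mu>0$;*
2. *mirror prox with step $\eta$ has a nonconstant periodic orbit whose averages converge to a point that is not the solution.*

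*The same statement holds for optimistic mirror descent.*

## 6 Applications

### 6.1 Mutual Information Games

A sender draws an input $X$ from a distribution $\pi$ on $n$ letters. A jammer independently draws a state $J$ from a distribution $\rho$ on $m$ states. The output $Y$, in a finite alphabet, has law $W_J(\cdot\mid X)$. The value $\max_\pi\min_\rho I(X;Y)$ is the random-code capacity of this arbitrarily varying channel [21]. The gradient of $I$ can be unbounded when the channels have zero entries.

**Corollary 6.1.** *Run (2) with the sum of the two negative entropies as kernel, uniform initialization, $k=1$ and $\eta=1/(576\log(en))$. For every family of channels, the duality gap of the average after $T$ rounds is at most*
$$577\,\log(en)\log(nm)/T .$$

Each round is a closed-form multiplicative update. The bound does not depend on the output alphabet or on the smallest channel probability.

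### 6.2 Nonlinear Box–Simplex Games

Let $\|a_i\|_1\le1$, and let $\psi_i$ be $C^2$ with $|\psi_i'|\le1$ and $0\le\psi_i''\le1$. Consider
$$\min_{x\in[-1,1]^n}\ \max_{i\le m}\ \psi_i(\langle a_i,x\rangle).$$
This is the game $\sum_iy_i\psi_i(\langle a_i,x\rangle)$ with $y$ in the simplex. For affine $\psi_i$, Sherman [5] removed the polynomial dependence on $n$ with a kernel of the form
$$h(x,y)=\sum_{i,j}y_i|a_{ij}|x_j^2+5\sum_iy_i\log y_i .$$

**Corollary 6.2.** *With this kernel, the nonlinear problem is solved to accuracy $\varepsilon\le1$ with $O((1+\log m)/\varepsilon)$ gradient evaluations and mirror steps, independently of $n$.*

## 7 Conclusion and Future Work

A pointwise bound on the Jacobian, measured in the geometry of the update, makes recursive reasoning converge and gives optimal rates in monotone games. Relative smoothness and second-order area convexity are its symmetric and its constant skew-symmetric cases.

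We have not optimized the constants, and we assume exact gradients and exact mirror steps. The kernel is fixed, so history-dependent scalings such as the Adam variant of [1] are not covered. Stochastic gradients and changing kernels are the natural next cases.

## A Appendix

### A.1 Proof of Theorem 4.1

Along the sides of the triangle $z,w,u$, the transverse curvature of $h$ is uncontrolled. We therefore average a pointwise inequality over the whole triangle.

**Normalization.** Translate so that $w=0$. Replace $F$ by $(F-F(0))/L$ and $h$ by $D(\cdot,0)$. Then $L=1$, $F(0)=0$, $h\ge0$, $h(0)=0$ and $\nabla h(0)=0$. Put
$$S=S(0,z),\qquad H_z=h(z)\le S,\qquad H_u=h(u)=D(u,0).$$
We must show that $\langle F(z),u\rangle\le18(S+H_u)$.

On $\mathcal T=\{(x,y):x,y\ge0,\ x+y\le1\}$, define
$$\lambda=1-x-y,\qquad v=xz+yu\in\Omega,\qquad m(x,y)=\langle F(v),v\rangle .$$
Monotonicity, and Assumption 3.1 integrated along $[0,v]$, give
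$$0\le m\le\langle\nabla h(v),v\rangle .$$
In particular $\langle F(z),z\rangle\le S$.

For $x+y>0$, the point $b=v/(x+y)$ lies on $[z,u]$, and $b-v=\lambda v/(x+y)$. Convexity gives $\langle\nabla h(v),b-v\rangle\le h(b)\le(xH_z+yH_u)/(x+y)$. Hence
$$0\le\lambda m\le xH_z+yH_u\qquad\text{on }\mathcal T.\tag{4}$$

**A pointwise inequality.** Let $E=(x-1)\partial_x+y\partial_y$. Then $Ev=v-z$, so
$$Em=\langle F(v),v-z\rangle+\langle v,\nabla F(v)(v-z)\rangle .$$
Monotonicity gives $\langle F(z),v-z\rangle\le\langle F(v),v-z\rangle$. Together with Assumption 3.1, this yields
$$y\langle F(z),u\rangle-(1-x)\langle F(z),z\rangle\le Em+\|v\|_v\|v-z\|_v .$$

Multiply by $x\lambda$ and integrate over $\mathcal T$. We have $\int xy\lambda=\frac1{120}$ and $\int x(1-x)\lambda=\frac3{120}$. The arithmetic–geometric mean inequality then gives
$$\langle F(z),u\rangle\le3S+120\,I_0+60\,(I_1+I_2),\tag{5}$$
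where
$$I_0=\int_{\mathcal T}x\lambda\,Em,\qquad I_1=\int_{\mathcal T}\lambda^2\|v\|_v^2,\qquad I_2=\int_{\mathcal T}x^2\|v-z\|_v^2 .$$

**The integral $I_0$.** The vector field $x\lambda\,(x-1,y)$ vanishes on two sides of $\mathcal T$ and is tangent to the third. Its divergence is $\lambda(4x-1)$. By the divergence theorem and (4),
$$I_0=\int_{\mathcal T}(1-4x)\lambda m\le\int_0^{1/4}\!\!\int_0^1(1-4x)(xH_z+yH_u)\,dy\,dx=\frac{H_z}{96}+\frac{H_u}{16}.$$

**The integrals $I_1$ and $I_2$.** Let $\varphi\ge0$ be convex and $C^2$ on $[0,1]$. Integration by parts gives $\int_0^1t(1-t)\varphi''=\varphi(0)+\varphi(1)-2\int_0^1\varphi$. Since $t^2(1-t)\le\frac4{27}<\frac3{20}$,
$$\int_0^1t^3(1-t)^2\varphi''(t)\,dt\le\tfrac3{20}\big(\varphi(0)+\varphi(1)\big).\tag{6}$$

For $I_1$, substitute $(x,y)=(t(1-s),ts)$ with $(s,t)\in[0,1]^2$. The Jacobian is $t$. For fixed $s$ let $\varphi(t)=h(v)$. Then $\lambda=1-t$ and $\|v\|_v^2=t^2\varphi''(t)$. Also $\varphi(0)=0$ and $\varphi(1)\le(1-s)H_z+sH_u$. By (6),
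$$I_1\le\tfrac3{20}\big(\tfrac12H_z+\tfrac12H_u\big).$$

For $I_2$, substitute $(x,y)=(1-t,ts)$, again with Jacobian $t$, and let $\varphi(t)=h(v)$. Then $\|v-z\|_v^2=t^2\varphi''(t)$, $\varphi(0)=H_z$ and $\varphi(1)\le sH_u$. By (6),
$$I_2\le\tfrac3{20}\big(H_z+\tfrac12H_u\big).$$

Inserting the three bounds into (5),
$$\langle F(z),u\rangle\le3S+\tfrac{59}4H_z+\tfrac{33}2H_u\le18(S+H_u).\qquad\blacksquare$$

### A.2 Proof of Theorem 4.2

Define $B(u,p)=h(u)+h^*(p)-\langle p,u\rangle\ge0$. This function is convex in $p$. It satisfies $B(M(p),p)=0$, $B(u,\nabla h(z))=D(u,z)$, and
$$B(u,p)-B(w,p)=h(u)-h(w)+\langle p,w-u\rangle.\tag{7}$$

Suppose $w\in\Omega$ and $B(w,q)=0$. First-order optimality gives $\langle q-\nabla h(w),u-w\rangle\le0$ for $u\in Z$, and hence
$$B(u,q)\ge D(u,w).\tag{8}$$
If also $w'\in\Omega$ and $B(w',q')=0$, then (7) and (8) give
$$S(w,w')\le B(w,q')+B(w',q)=\langle q-q',w-w'\rangle.\tag{9}$$

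The field $G$ is monotone and satisfies Assumption 3.1 with constant $L+|\mu|$. By Theorem 4.1 and the bound on $\alpha$, for all $w,w',u\in\Omega$,
$$\alpha\langle G(w)-G(w'),w-u\rangle\le\tfrac14\big(S(w,w')+D(u,w)\big).\tag{10}$$

Let $q^{(0)}=\nabla h(z)$. For $n\ge1$, let $q^{(n)}$ be the argument of $M$ in (Reasoning), and put
$$\sigma_n=\langle q^{(n)}-q^{(n-1)},\,w^{(n)}-w^{(n-1)}\rangle .$$
By (9), $\sigma_n$ dominates both $S(w^{(n)},w^{(n-1)})$ and $B(w^{(n-1)},q^{(n)})$. Since $q^{(1)}=\nabla h(z)-\alpha F(z)$, we have $\sigma_1=\alpha\Delta(z)$. For $n\ge1$, (10) gives
$$\sigma_{n+1}=\alpha\langle G(w^{(n)})-G(w^{(n-1)}),\,w^{(n)}-w^{(n+1)}\rangle\le\tfrac14(\sigma_n+\sigma_{n+1}).$$
Thus $\sigma_{n+1}\le\sigma_n/3$, and
$$\sigma_n\le3^{1-n}\alpha\Delta(z).\tag{11}$$

For the last claim put $s_n=S(w^{(n)},w^{(\infty)})$. Applying (9), monotonicity and (10) in turn,
$$\begin{aligned}s_{n+1}&\le\alpha\langle G(w^{(n)})-G(w^{(\infty)}),\,w^{(\infty)}-w^{(n+1)}\rangle\\&\le\alpha\langle G(w^{(n)})-G(w^{(\infty)}),\,w^{(n)}-w^{(n+1)}\rangle\le\tfrac14(s_n+\sigma_{n+1}).\end{aligned}$$
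With (11), this gives $s_n=O(3^{-n})$. $\blacksquare$

### A.3 Proof of Theorem 5.1

We have $\frac23\le\beta\le1$ and $\alpha\le2\eta$, so (10) holds. Also $1-\alpha\mu=\beta^2$. Let $w_0=w^{(k-1)}$, and for $t\ge1$ define
$$q_t=\beta^2p_t-\alpha G(w_{t-1}),\qquad r_t=\beta^2p_t-\alpha G(w_t),$$
$$a_t=B(w_t,p_t),\qquad S_t=S(w_t,w_{t-1}).$$
Then $w_t=M(q_t)$ for all $t\ge1$. Direct substitution gives
$$(1+\beta)p_{t+1}=\beta p_t+r_t,\qquad(1+\beta)r_t=\beta p_{t+1}+q_{t+1}.\tag{12}$$

**Step 1: the prediction error.** Subtract (7) at $r_t$ from (7) at $q_t$, and apply (10). For $u\in\Omega$,
$$B(u,q_t)-B(u,r_t)+B(w_t,r_t)=\langle q_t-r_t,w_t-u\rangle\le\tfrac14\big(S_t+D(u,w_t)\big).$$
By (8), it follows that
$$B(w_t,r_t)-B(u,r_t)\le\tfrac14S_t-\tfrac34D(u,w_t).\tag{13}$$
Taking $u=M(r_t)$ gives
$$B(w_t,r_t)\le\tfrac14S_t.\tag{14}$$

**Step 2: both divergences between consecutive plays.** By (7), the function $\ell(p)=B(w_t,p)-B(w_{t+1},p)$ is affine in $p$. So (12) gives
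$$\ell(q_{t+1})+\beta\ell(p_{t+1})=(1+\beta)\ell(r_t).$$
Here $\ell(q_{t+1})\ge D(w_t,w_{t+1})$ and $\ell(p_{t+1})\ge-a_{t+1}$. The value $\ell(r_t)$ is bounded by (13) with $u=w_{t+1}$. Since $\frac34(1+\beta)\ge1$, we obtain
$$S_{t+1}\le\beta a_{t+1}+\tfrac{1+\beta}4S_t.\tag{15}$$
This is where the longer look-ahead controls the reversed divergence in (1).

**Step 3: telescoping.** Fix $u\in Z$ and put
$$R_t=\langle F(w_t),w_t-u\rangle-\mu D(u,w_t)=\langle G(w_t),w_t-u\rangle+\mu\big(h(w_t)-h(u)\big).$$
From $\eta G(w_t)=\beta p_t-p_{t+1}$ and (7),
$$\eta R_t=\beta B(u,p_t)-B(u,p_{t+1})+e_t,\qquad e_t=B(w_t,p_{t+1})-\beta a_t .$$
Convexity of $B$ in $p$, together with (12) and (14), gives
$$e_t\le\frac{\frac14S_t-\beta^2a_t}{1+\beta}.$$
In particular $e_1\le S_1/4$. For $t\ge2$, (15) and $\beta\ge\frac23$ give
$$e_t\le\frac\beta4S_{t-1}-\frac{\beta-\frac14}{1+\beta}S_t\le\frac{\beta S_{t-1}-S_t}4 .$$

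Define $V_{t+1}=B(u,p_{t+1})+S_t/4\ge0$. Then
$$V_{t+1}+\eta R_t\le\beta V_t\qquad(t\ge2).$$
By Theorem 4.2, $S_1\le2\cdot3^{1-k}\eta\Delta(z_0)$, so
$$V_2+\eta R_1\le D(u,z_0)+\tfrac12S_1\le D(u,z_0)+3^{1-k}\eta\Delta(z_0).$$

For $\mu=0$ we have $\beta=1$, and summing proves (a).

For (b), take $u=z^*$. Since $z^*$ is a solution, $\langle F(w_t),w_t-z^*\rangle\ge\mu S(w_t,z^*)$. Hence $R_t\ge\mu D(w_t,z^*)\ge0$. Iterate the recursion, and use $V_{T+1}\ge D(z^*,M(p_{T+1}))$, which follows from (8). $\blacksquare$

### A.4 Proof of Theorem 5.2

Fix a round and let $p=\nabla h(z_t)-\eta F(w_t)$. The parameters satisfy $(1-\eta L)(1+\alpha L)=1$ and $(1-\eta L)\alpha=\eta$. In the notation of A.2, this means
$$p=(1-\eta L)\,q^{(k+1)}+\eta L\,\nabla h(w_t).$$
Convexity of $B$ and (11) give $B(w_t,p)\le(1-\eta L)\sigma_{k+1}\le3^{-k}\eta\Delta(z_t)$.

The function $B$ is a sum of nonnegative terms $B_i$, one for each player. Applying (7) and (8) to player $i$,
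$$\begin{aligned}\eta\langle F_i(w_t),w_{t,i}-u_i\rangle&=D_i(u_i,z_{t,i})-D_i(w_{t,i},z_{t,i})-B_i(u_i,p_i)+B_i(w_{t,i},p_i)\\&\le D_i(u_i,z_{t,i})-D_i(u_i,z_{t+1,i})+3^{-k}\eta\Delta(z_t).\end{aligned}$$
Sum over $t$ and divide by $\eta$. $\blacksquare$

### A.5 Proof of Theorem 5.3

Identify $\mathbb R^2$ with $\mathbb C$. For the quarter-turn $Q$ and any positive definite $2\times2$ matrix $H$, we have $H^{-1/2}QH^{-1/2}=Q/\sqrt{\det H}$. So the monotone field $x\mapsto-ix$ satisfies Assumption 3.1 with $L=1$ whenever $\det\nabla^2h\ge1$. We first construct a periodic orbit for
$$F(x)=-ix+\mu\nabla h(x).$$

**Step 1: the orbit.** Let $n$ be large, and put $\sigma=\sin(\pi/n)$, $c=\cos(\pi/n)$ and $P=\eta/(2\sigma)$. Consider the regular polygon with vertices $w_j=e^{2\pi ij/n}$. Its edge $j$ is $[w_{j-1},w_j]$, with outer normal $\nu_j=e^{-\pi i/n}w_j$ and midpoint $z_j=c\nu_j$. Call the vertices and midpoints *marked*.

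Mirror prox visits $z_j,w_j,z_{j+1},\dots$ if the gradients $p_j=\nabla h(z_j)$ and $q_j=\nabla h(w_j)$ satisfy
$$q_j=(1-\eta\mu)p_j+\eta iz_j,\qquad p_{j+1}=p_j+\eta iw_j-\eta\mu q_j.\tag{16}$$
With $p_j=w_jp_0$ and $q_j=w_jq_0$, this is a linear system in $(p_0,q_0)$. It is nonsingular at $\mu=0$, where its solution is
$$p_j=P\nu_j,\qquad q_j=P\nu_{j+1}+\eta\sigma\nu_j .\tag{17}$$
The solution depends continuously on $\mu$ near $0$.

**Step 2: one convex function for each marked point.** Let $d_j(x)=c-\langle\nu_j,x\rangle$. A marked point has $d_j=0$ if it lies on edge $j$, and $d_j\ge2c\sigma^2\ge\sigma^2$ otherwise. Put
$$\delta=\eta\sigma^3/2,\qquad\epsilon=\eta\sigma/16,\qquad d_*=\epsilon P/4=\eta^2/128 .$$

Choose a smooth function $\chi$ with $\chi(0)=\chi'(0)=0$ and $0\le\chi''\le1/\epsilon$, such that $\chi''=1/\epsilon$ on $(-\infty,d_*]$ and $\chi''=0$ on $[2d_*,\infty)$. Then $\chi(d)\le Pd/2$ for $d\ge0$. Define
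$$\begin{aligned}g_{z_j}(x)&=-\delta-Pd_j(x)+\chi(d_j(x))+\tfrac\epsilon2|x-z_j|^2,\\g_{w_j}(x)&=-\eta\sigma d_j(x)-Pd_{j+1}(x)+\chi(d_{j+1}(x))+\tfrac\epsilon2|x-w_j|^2,\\g_\circ(x)&=\tfrac12|x|^2-1 .\end{aligned}$$
For a marked point $a$, the gradient $\nabla g_a(a)$ is the one in (17). The value $g_a(a)$ is $0$ at a vertex and $-\delta$ at a midpoint. Write $e(z_j)=j$ and $e(w_j)=j+1$. For large $n$, two properties hold.

*(A) At each marked point $b$, the function $g_b$ is strictly larger than all the others.* First, $g_\circ(b)\le-\frac12<-\delta$. Now let $a\ne b$ be marked.

- If $b$ is not on edge $e(a)$, then $g_a(b)\le-P\sigma^2/2+2\epsilon=-\eta\sigma/8<-\delta$.
- If $b$ is on edge $e(a)$ and $a=z_j$, then $b$ is a vertex and $g_a(b)\le-\delta+2\epsilon\sigma^2<0$.
- If $b$ is on edge $e(a)$ and $a=w_j$, then $b$ is not on edge $j$, so $g_a(b)\le-\eta\sigma^3+2\epsilon\sigma^2<-\delta$.

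*(B) At every $x$, either $\det\nabla^2g_a(x)\ge1$ or $g_\circ(x)-g_a(x)\ge1+|x|^2/4$.* If $d_{e(a)}(x)\le d_*$, the Hessian has eigenvalues $\epsilon+1/\epsilon$ and $\epsilon$, which gives the first alternative. Otherwise
$$g_a(x)\le-\tfrac12Pd_*+\eta\sigma|x|+\tfrac\epsilon2(1+|x|)^2 .$$
As $n\to\infty$, we have $P\to\infty$ and $\sigma,\epsilon\to0$, while $d_*$ is fixed. This gives the second alternative.

**Step 3: the kernel.** Fix such an $n$, with $\epsilon\le1$, and take $\mu\in(0,\frac12]$ small. Add to each $g_a$ an affine function vanishing at $a$, so that the gradients $\nabla g_a(a)$ solve (16). The added slopes tend to zero with $\mu$. So for small $\mu$, property (A) persists, and (B) persists with margin $\frac12$ in place of $1+|x|^2/4$.

Let the variables $\xi_a$ be independent, with a smooth even density supported in $[-\tau,\tau]$. Define
$$h(x)=\mathbb E\max_a\big(g_a(x)+\xi_a\big),$$
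where the maximum includes $a=\circ$. For small $\tau$, (A) gives $h=g_a$ near each marked point $a$. Hence (16) holds.

The function $h$ is a smooth convex function of the vector $(g_a)_a$, and its partial derivatives in this vector form a probability vector $(\theta_a)_a$. Therefore
$$\nabla^2h\succeq\sum_a\theta_a\nabla^2g_a\succeq\epsilon I .$$
For $\tau<\frac14$, (B) shows that $\theta_a=0$ wherever $\det\nabla^2g_a<1$. The set $\{H\succ0:\det H\ge1\}$ is convex and is closed under adding positive semidefinite matrices. Thus $\det\nabla^2h\ge1$ everywhere.

**Step 4: the averages.** The averages of $z_j$ and of $w_j$ tend to $0$. If $F(0)=0$, add to $F$ a smooth field that is supported in $|x|<\frac14$, is nonzero at $0$, and has Jacobian norm at most $\mu\epsilon/2$. This does not change the orbit. The resulting field is $(\mu/2)$-monotone and satisfies Assumption 3.1 with $L=1+3\mu/2\le2$. It is strongly monotone on $\mathbb R^2$, so it has a unique zero, and this zero is not $0$.

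For optimistic mirror descent, the first equation of (16) becomes $q_j=p_j+\eta iw_{j-1}-\eta\mu q_{j-1}$. This replaces the coefficient $\eta\sigma$ by $2\eta\sigma$ in (17) and in the first term of $g_{w_j}$. Properties (A) and (B) still hold, and Steps 3 and 4 are unchanged. $\blacksquare$

### A.6 Proof of Remark 4.1

Let $D_f(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle$. Since $\nabla^2h$ is block diagonal, Assumption 3.1 gives $-L\nabla^2h\preceq\nabla^2f\preceq L\nabla^2h$. Hence $|D_f|\le LD$.

With the mixed profiles $c=(w_x,z_y)$, $c'=(u_x,w_y)$ and $c''=(u_x,z_y)$, expanding the definitions gives
$$\begin{aligned}\langle\nabla_xf(w)-\nabla_xf(z),w_x-u_x\rangle={}&D_f(c',w)+D_f(c,z)+D_f(c'',c)-D_f(c',c)\\&-D_f(c'',z)+D_f(w,c).\end{aligned}$$
The last two terms are nonpositive, by convexity in $x$ and concavity in $y$. The first four sum to at most $3LD_1(u_x,w_x)+LD(w,z)$. Adding the symmetric bound for the second player gives
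$$\langle F(w)-F(z),w-u\rangle\le3LD(u,w)+2LD(w,z).\qquad\blacksquare$$

### A.7 Proofs of Corollaries 6.1 and 6.2

**Corollary 6.1.** At an interior point, write tangent vectors as $(\pi_xa(x))_x$ and $(\rho_jb(j))_j$, where $a=a(X)$ and $b=b(J)$ have mean zero. Their local norms are the $L^2$ norms $\|a\|_2$ and $\|b\|_2$. Let $\iota=\log\big(\mathbb P(X\mid Y)/\pi_X\big)$, so that $I=\mathbb E\iota$. Differentiating along these vectors gives
$$\partial_\pi^2I=-\mathbb E\big[\mathbb E[a|Y]^2\big],\qquad\partial_\rho^2I=\mathbb E\big[\mathbb E[b|X,Y]^2\big]-\mathbb E\big[\mathbb E[b|Y]^2\big],$$
$$\partial_\pi\partial_\rho I=\mathbb E[ab\iota]-\mathbb E\big[b\,\mathbb E[a|Y]\big].$$
The first expression lies in $[-\|a\|_2^2,0]$ and the second in $[0,\|b\|_2^2]$. By Cauchy–Schwarz and the independence of $X$ and $J$, the third is at most $(1+\|\iota\|_2)\|a\|_2\|b\|_2$ in absolute value.

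Both $1/\pi_X$ and $1/\mathbb P(X\mid Y)$ are at least $1$ and have mean at most $n$. The variable $\iota$ is the difference of their logarithms. Since $t\mapsto\log^2(et)$ is concave on $[1,\infty)$, we get $\mathbb E\iota^2\le2\log^2(en)$. So Assumption 3.1 holds with $L=4\log(en)\ge2+\sqrt2\log(en)$.

At the uniform pair, $D(\cdot,z_0)\le\log(nm)$ and
$$\Delta(z_0)\le\max_x\mathbb E[\iota\mid X=x]+\max_j\mathbb E[-\iota\mid J=j].$$
The first term is at most $\log n$. By Jensen's inequality, the second is at most $\log(m\,\mathbb Ee^{-\iota})\le\log m$. Theorem 5.1(a) completes the proof. $\blacksquare$

**Corollary 6.2.** For a tangent vector $(\xi,\upsilon)$, put $A^2=\sum_iy_i\langle a_i,\xi\rangle^2$ and $C^2=\sum_i\upsilon_i^2/y_i$. We have
$$\|(\xi,\upsilon)\|_{(x,y)}^2=\sum_{i,j}|a_{ij}|\big(2y_i\xi_j^2+4\upsilon_ix_j\xi_j\big)+5C^2\ge\sum_{i,j}y_i|a_{ij}|\xi_j^2+C^2\ge A^2+C^2 .$$
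The first inequality uses $4|\upsilon_i\xi_j|\le y_i\xi_j^2+4\upsilon_i^2/y_i$, and both use $\|a_i\|_1\le1$. In particular $h$ is convex.

For two tangent vectors, the Jacobian form is at most $AA'+AC'+CA'$ in absolute value, by Cauchy–Schwarz. So Assumption 3.1 holds with $L=2$.

An index with $\psi_i(0)<\max_j\psi_j(0)-2$ never attains the maximum and can be discarded. Starting from $x=0$ and uniform $y$, we then have $\Delta(z_0)\le3$ and $D(\cdot,z_0)\le1+5\log m$. Apply Theorem 5.1(a) with $k=1$. $\blacksquare$
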